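# How Small Can the Restricted Game Be? Zero-sum Games with One Deal and Public Moves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A double-oracle algorithm can keep its restricted game small only if some good strategy uses few sequences. We determine how many are needed in two-player zero-sum games in which hands are dealt once, all later moves are public, and payoffs lie in $[-1,1]$. The players have $m_1$ and $m_2$ possible hands, the deal is fixed and connected, and they alternate for $T$ rounds with a fixed number $b$ of actions. The public tree thus has $N=b^{2T}$ leaves.

We (1) prove that the smallest restricted game containing an exact equilibrium has worst-case size $\Theta((br)^T)$, where $r=\min\{b,m_1+m_2-1\}$. We (2) show that approximation barely helps: for $r\ge2$, small $\epsilon$ and $T\ge1/\epsilon$, some games require size $(br)^{(1-O(\epsilon))T}$ even for error $\epsilon$. With binary actions, a single hidden bit therefore raises the Knuth–Moore bound from $\sqrt N$ to $N^{1-O(\epsilon)}$. Finally, we (3) recover the Knuth–Moore bound for random games. If the payoff matrices are drawn independently from one density satisfying a Poincaré inequality, then for fixed $\epsilon$ a certified $\epsilon$-equilibrium can be found by reading $O(\sqrt N)$ leaves in expectation.

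**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** extensive-form games, double oracle, equilibrium support, game-tree search

## 1. INTRODUCTION

Large games are solved by ignoring most of the tree. With perfect information, the possible savings are well understood. Knuth and Moore [7] showed that about $\sqrt N$ of the $N$ leaves of a uniform tree certify its value. Pearl [12] analyzed random trees, where a search of about this size succeeds away from a critical probability.

With imperfect information, the corresponding tools are oracle algorithms [11, 9, 10]. The sequence-form double-oracle algorithm of Bošanský, Kiekintveld, Lisý, Čermák and Pěchouček [2] solves a growing restricted game and follows a pure default strategy outside it. In their poker experiments with a fixed deck, the restricted game fell from about 68% of the sequences to 3–4% as the betting became deeper. They identify the structure of equilibrium supports as a subject for further theory. We ask the question their experiment raises: if the hidden information is fixed and the game becomes deep, how small can the restricted game be?

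Earlier work leaves this open. Schmid, Moravčík and Hladík [13] bound the number of actions needed at one decision by the amount of uncertainty there. Zhang and Sandholm [14] ask when approximate equilibria have small certificates. They prove an $N^{1-O(\epsilon)}$ lower bound for repeated matching pennies, in which new actions are hidden in every round. They also remark that games with a natural public tree often have small certificates. Their later lower bounds [15] concern the iterations of the normal-form algorithm, mainly in games where small supports exist.

One might expect a single deal to be much easier. Only a bounded amount of information can ever be revealed, and in the repeated games of Aumann and Maschler [1] one initial lottery does all the necessary revealing. We show that this expectation is false in the worst case and correct for random payoffs.

Our results concern uniform alternating trees with bounded payoffs, a fixed connected deal and no later chance moves.

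1. The worst-case effective branching factor for exact equilibria is $\sqrt{b\min\{b,m_1+m_2-1\}}$. For $m_1=m_2=1$ this is the $\sqrt b$ of Knuth and Moore. The upper bound is a counting argument of the kind used in [13]; the new part is the lower bound.
2. The lower bound survives a small constant error $\epsilon$, with a loss of $O(\epsilon)$ in the exponent (Theorem 4.4). It holds for any oracles, tie-breaking rules and pure default strategies. A loss of order at least $\epsilon^3$ is unavoidable (Proposition 3.2).
3. For independent, identically distributed payoff matrices satisfying a mild regularity condition, $O(\sqrt N)$ expected leaf evaluations give a certified $\epsilon$-equilibrium for each fixed $\epsilon$. The value also converges to a constant (Theorem 5.3). This extends Pearl's analysis to private hands.

## 2. TECHNICAL BACKGROUND

Nature deals hands $(i,j)\in[m_1]\times[m_2]$ according to a distribution $\pi$, and each player sees only his own hand. We assume the deal is *connected*: the bipartite graph of pairs with $\pi(i,j)>0$ is connected. This holds for independent hands and for the deals of Kuhn and Leduc poker. A disconnected deal splits the game into separate games.

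In each of $T$ rounds, player 1 and then player 2 publicly choose one of $b\ge2$ actions. A *node* is a public history. At a leaf $h$, player 1 pays player 2 the amount $U_h(i,j)\in[-1,1]$.

The *cost* of a strategy is its expected loss against a best response. The *value* is the least cost of player 1. A strategy is *$\epsilon$-optimal* if its cost is within $\epsilon$ of the least possible. Two strategies form an *$\epsilon$-equilibrium* if their costs sum to at most $\epsilon$.

A strategy *reaches* a node if some hand plays all of its actions on the way there with positive probability. It *randomizes* at the node if such a hand uses at least two actions there. A strategy that reaches $M$ leaves uses $O(M)$ sequences. Conversely, if a strategy is pure outside a restricted game, then every node where it randomizes contributes its own sequences to that restricted game.

Constants may depend on $b$ and $\pi$, but never on $T$. We write $|\cdot|$ for the Euclidean norm. Definitions are given for player 1 and apply symmetrically to player 2.

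| Symbol | Meaning |
|---|---|
| $N=b^{2T}$ | number of public leaves |
| $r$ | $\min\{b,m_1+m_2-1\}$ |
| $\Delta$, $x^\circ$ | distributions on $[m_1]$, and the uniform one |
| $\zeta=(x,w)$ | a label in $\Delta\times\mathbb R^{m_2}$ |
| $Q$ | $\Delta\times[-m_1,m_1]^{m_2}$ |

Table 1: Main symbols.

### 2.1 Guarantees in the Sequence Form

We use the sequence form [8], absorbing the deal into the matrices $L_h(i,j)=m_1\pi(i,j)U_h(i,j)$. For a behavior strategy $\sigma$ and hand weights $x\ge0$, define $W_h^\sigma(x)\in\mathbb R^{m_2}$ recursively:

- At a leaf, it is $L_h^\top x$.
- At a node of player 2, it is the coordinatewise maximum of $W_g^\sigma(x)$ over the children $g$.
- At a node of player 1, it is $\sum_g W_g^\sigma(x^g)$, where $x^g_i=x_i\,\sigma(g\mid i,h)$.

Coordinate $j$ is the counterfactual best-response value of hand $j$. Thus the cost of $\sigma$ is $\sum_jW^\sigma_{\rm root}(x^\circ)_j$. The map $W_h^\sigma$ is positively homogeneous and sends $\Delta$ into $[-m_1,m_1]^{m_2}$.

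We say that $\sigma$ *meets* the label $(x,w)$ at $h$ if $W_h^\sigma(x)\le w$. Such summaries of a subgame are standard [1, 4].

## 3. CONSTRUCTIONS

We first represent strategies as martingales of labels. We then use this representation to prune strategies and to define the hard game.

### 3.1 Definitions

A *plan* at $h$ is a subtree rooted at $h$. It keeps all children of its player-2 nodes and at least one child of each player-1 node. The kept children $g$ of a player-1 node have positive probabilities $\lambda_g$ summing to one. Each node carries a label $(x,w)$, subject to:

- $w\ge L^\top x$ at a leaf with matrix $L$;
- $x=x_g$ and $w\ge w_g$ for every child $g$ of a player-2 node;
- $x=\sum_g\lambda_gx_g$ and $w\ge\sum_g\lambda_gw_g$ at a player-1 node.

A plan is *tight* if all labels lie in $Q$ and equality holds at all inner nodes. If player 1 moves according to $\lambda$, the labels of a tight plan form a martingale, however player 2 moves.

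LEMMA 3.1.

*(a) Every plan yields a strategy that meets its root label. For a plan at the root with $x=x^\circ$, this strategy reaches exactly the nodes of the plan.*

*(b) If $\sigma$ meets $(x^\circ,w)\in Q$ at the root, then the nodes reached by $\sigma$ carry a tight plan with this root label.*

*(c) Under the assumption of (b), some tight plan with this root label keeps at most $r$ children at each player-1 node.*

PROOF. For (a), let hand $i$ move from $h$ to $g$ with probability $\lambda_gx_g(i)/x_h(i)$ whenever $x_h(i)>0$. Apply the recursion for $W$ from the leaves upward.

For (b), work downward, maintaining that $\sigma$ meets the current label $(x,w)$. At a player-2 node, copy the label to all children. At a player-1 node, set $\lambda_g=\sum_ix^g_i$. For $\lambda_g>0$, set $x_g=x^g/\lambda_g$ and $w_g=W_g^\sigma(x_g)$. Then $\sum_g\lambda_gw_g\le w$. For each $j$, move all $w_g(j)$ the same fraction of the way toward $m_1$ until equality holds.

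For (c), change $\lambda$ before raising the $w_g$. Consider all nonnegative weights that preserve $\sum_g\lambda_gx_g$ and the first $m_2-1$ coordinates of $\sum_g\lambda_gw_g$. They form a nonempty polytope defined by $m_1+m_2-1$ equations. Choose a vertex minimizing the last coordinate of $\sum_g\lambda_gw_g$. It has at most $r$ positive entries. □

### 3.2 Pruning a Plan

PROPOSITION 3.2. *Each player has an optimal strategy reaching at most $(br)^T$ leaves. For some constant $c>0$ and every $\epsilon\in(0,1)$, each player has an $\epsilon$-optimal strategy reaching at most $b^Tr^{(1-c\epsilon^3)T+1}$ leaves.*

PROOF. The first claim follows from Lemma 3.1(c) and (a). For the second, start with that tight plan. It suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$.

Let $V=\operatorname{diam}(Q)^2\ge4$ and $\gamma=\epsilon^3/(Vm_1^2)$. At a player-1 node, put $v_h=\sum_g\lambda_g|\zeta_g-\zeta_h|^2$. Call the node *large* if $v_h>V/(\epsilon T)$.

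Traverse the plan downward with an error vector $e$, initially zero. *Cut* a player-1 node if it is not large and fewer than $\lfloor\gamma T\rfloor$ of its ancestors were cut. A cut keeps only the child $g$ minimizing $|e+\zeta_g-\zeta_h|$, and replaces $e$ by this vector.

The $\lambda$-average of $|e+\zeta_g-\zeta_h|^2$ is $|e|^2+v_h$. Hence $|e|^2\le\gamma V/\epsilon=(\epsilon/m_1)^2$ throughout. On the pruned tree, $\zeta-e$ is a martingale, and so is
$$(1-\epsilon)(\zeta-e)+\epsilon\,\zeta_{\rm root}.$$
These new labels have first component in $\Delta$ and lie within $O(\epsilon)$ of the old ones. Raising every $w$ by the same $O(\epsilon)$ restores the leaf constraints. We obtain a plan for an $O(\epsilon)$-optimal strategy.

Against any pure strategy of player 2, the expected sum of $v_h$ over uncut nodes is at most $(\sqrt V+1)^2\le4V$. The probability of passing $\lceil T/2\rceil$ large nodes is therefore at most $8\epsilon$. Once this happens, let player 1 always take his first action. The cost rises by $O(\epsilon)$.

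Every path now either has $\lfloor\gamma T\rfloor$ cuts, or has at most $\lceil T/2\rceil$ nodes where player 1 branches. In both cases he branches at most $(1-\gamma)T+1$ times, which gives the count. The order of moves within a round was not used. □

### 3.3 The Trading Game

Assume $r\ge2$ and put $n=r-1\le m_1+m_2-2$. We first show that a leaf can enforce an affine inequality in $n$ coordinates of the label.

Write $n=n_1+n_2$ with $n_1\le m_1-1$ and $n_2\le m_2-1$. Let $E_1,E_2$ be linear isometries from $\mathbb R^{n_1},\mathbb R^{n_2}$ into the sum-zero subspaces of $\mathbb R^{m_1},\mathbb R^{m_2}$. For a constant $c_0>0$, a point $a=(p,q)\in\mathbb R^n$ and a number $\alpha$, define
$$\iota(a,\alpha)=\Big(x^\circ+\frac{E_1p}{4m_1},\ c_0\Big(\frac{\alpha}{m_2}\mathbf 1+4E_2q\Big)\Big),\qquad Z(x,w)=\Big(4m_1E_1^\top x,\ \frac{E_2^\top w}{4c_0}\Big).$$
Then $Z(\iota(a,\alpha))=a$, and the $w$-coordinates of $\iota(a,\alpha)$ sum to $c_0\alpha$.

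LEMMA 3.3. *For a sufficiently small constant $c_0$ the following holds. Let $|a|\le2$, and let $\ell:\mathbb R^n\to\mathbb R$ be affine with $|\nabla\ell|\le2$ and $|\ell(a)|\le5$. There is a leaf with payoffs in $[-1,1]$ such that $\iota(a,\ell(a))$ satisfies $w\ge L^\top x$, and every label satisfying this constraint obeys*
$$\textstyle\sum_jw_j\ge c_0\,\ell(Z(x,w)).\tag{1}$$

PROOF. Write $\ell(p,q)=g_0+g_1\cdot p+g_2\cdot q$. The left side of (1) minus its right side equals $\eta\cdot w-\beta\cdot x$, where
$$\eta=\mathbf 1-E_2g_2/4,\qquad \beta=c_0(g_0\mathbf 1+4m_1E_1g_1).$$
Let $(\bar x,\bar w)=\iota(a,\ell(a))$. Then $\eta_j\ge1/2$, $\bar x_i\ge1/(2m_1)$ and $\eta\cdot\bar w=\beta\cdot\bar x$.

Choose a real matrix $F$, supported on a spanning tree of the deal graph, with row sums $\bar x_i\beta_i$ and column sums $\eta_j\bar w_j$. The totals agree, so $F$ can be constructed by removing leaves of the spanning tree one at a time. Its entries are $O(c_0)$.

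Set $L(i,j)=F(i,j)/(\bar x_i\eta_j)$. Then $L^\top\bar x=\bar w$ and $L\eta=\beta$. If $w\ge L^\top x$, then $\eta\cdot w\ge\beta\cdot x$, which is (1). For small $c_0$, the payoffs $L(i,j)/(m_1\pi(i,j))$ of all possible deals lie in $[-1,1]$. □

Fix such a $c_0$. Given $\epsilon\le c_0/16$, set
$$\theta=16\epsilon/c_0\le1,\qquad \delta=1/(4\sqrt T).$$
Thus $\epsilon=c_0\theta\delta^2T$. Let $u_1,\dots,u_r\in\mathbb R^n$ be the unit vertices of a centered regular simplex. They satisfy
$$\sum_{k\le r}u_k=0,\qquad u_k\cdot u_l=-\frac1n\ \ (k\ne l),\qquad \sum_{k\le r}u_ku_k^\top=\frac rnI.$$
For $r<k\le b$ put $u_k=u_r$. Put $v_l=u_l$ for $l\le r$, and $v_l=0$ for $l>r$.

The public state consists of a *price* $a\in\mathbb R^n$, a *position* $s\in\mathbb R^n$ and an *account* $y\in\mathbb R$, all initially zero. A round is *active* if it begins with $|a|^2+|s|^2+y^2\le1$. In an active round:

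1. Action $k$ of player 1 adds $\delta u_k$ to $a$ and subtracts $\delta\,s\cdot u_k$ from $y$.
2. Action $l$ of player 2 adds $\delta v_l$ to $s$.

Inactive rounds do not change the state, so $|a|,|s|,|y|\le5/4$ always. A leaf with state $(a,s,y)$ receives the payoffs of Lemma 3.3 for the point $a$ and the function
$$\ell(z)=y+s\cdot(a-z)+\theta(|a|^2+y^2).$$

With one hidden bit, the game has a simple reading. Player 1 knows the worth of an asset and must move its price up or down in every round. Player 2 then buys or sells a small amount, and all trades are settled at the true worth. Player 1 is safe if the price equals the expected worth given his moves, and maintaining this requires a fresh lottery in each round.

Random-walk prices arise from optimal play in the insider games of De Meyer and Moussa Saley [5] and Domansky [6], whose idea our game shares. What we must prove is that almost all of the lotteries remain necessary when the permitted error is a constant fraction of the payoff range.

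## 4. THEORETICAL ANALYSIS

We first bound the value of the trading game. We then show that every $\epsilon$-optimal strategy moves the price almost uniformly, even along almost uniform play of the opponent. The main theorem follows by counting paths.

LEMMA 4.1. *The value of the trading game is at most $2c_0\theta\delta^2T$.*

PROOF. Keep actions $1,\dots,r$, each with probability $1/r$, at every player-1 node. If player 1 has $t$ moves left, use the label
$$\iota\big(a,\ y+\theta(|a|^2+y^2+2\delta^2t)\big).$$
Moves of player 2 leave this label unchanged. Each move of player 1 preserves the expectations of $a$ and $y$. It increases the expectation of $|a|^2+y^2$ by at most $2\delta^2$, because $|s|\le1$ in active rounds. The leaf labels are $\iota(a,\ell(a))$. This is a plan, and Lemma 3.1(a) applies. □

Fix an $\epsilon$-optimal strategy $\sigma$ of player 1. Take its tight plan from Lemma 3.1(b), with root label $(x^\circ,W^\sigma_{\rm root}(x^\circ))$, and write $z=Z(x,w)$ at each node. Just after player 1 moves in an active round $t$, define
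$$d_t=a-z-2\theta s,\qquad Y_t=|d_t|/\delta,\qquad \hat d_t=d_t/\max\{\delta,|d_t|\}.$$

Generate a random path in the plan as follows. Player 1 moves according to $\lambda$. In active round $t$, player 2 chooses $l$ with probability $(1+v_l\cdot\hat d_t)/b$. In inactive rounds he takes his first action. His expected vector in an active round is
$$\mathbb E[v_l\mid\text{past}]=\frac r{nb}\,\hat d_t.\tag{2}$$
Sums over $t$ below range over active rounds. Put $\psi(Y)=\min\{Y^2,Y\}$ and $S=\mathbb E\sum_t\psi(Y_t)$.

LEMMA 4.2. *We have $S\le4b\theta T$. With probability at least $3/4$, all rounds are active.*

PROOF. Consider the potential
$$\Psi=y+s\cdot(a-z)-\theta|s|^2,$$
which starts at zero. A move of player 1 preserves $s$ and $y+s\cdot a$. Since $z$ is a martingale, the move preserves $\Psi$ in expectation.

An active move of player 2 leaves $z$ unchanged and adds $\delta\,v_l\cdot d_t-\theta\delta^2|v_l|^2$ to $\Psi$. By (2) and $\hat d_t\cdot d_t=\delta\psi(Y_t)$, the final potential satisfies
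$$\mathbb E\Psi\ge\delta^2S/b-\theta\delta^2T.$$

At the leaf, $\ell(z)=\Psi+\theta(|a|^2+|s|^2+y^2)$. If $P$ is the probability that some round is inactive, then $\mathbb E\,\ell(z)\ge\mathbb E\Psi+\theta P$.

By tightness and (1), the cost of $\sigma$ is at least $c_0\,\mathbb E\,\ell(z)$. By Lemma 4.1 and the choice of $\theta$, it is at most $3c_0\theta\delta^2T$. Therefore
$$\delta^2S/b+\theta P\le4\theta\delta^2T=\theta/4,$$
which gives both claims. □

Let $B_t$ be the expectation of player 1's vector $u_k$ in round $t$, conditional on the history before that round. Note that $|B_t|\le1$.

LEMMA 4.3. $\ \mathbb E\sum_t|B_t|^2\le1+72b\theta T$.

PROOF. Let round $t\ge2$ be active, and write $\mathbb E_t$ for expectation given the history before it. Let $l$ be the preceding action of player 2. Since $z$ is a martingale,
$$\delta B_t=\mathbb E_td_t-d_{t-1}+2\theta\delta v_l.$$
Together with $|B_t|\le1$, this gives
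$$|B_t|\le\min\{1,\mathbb E_tY_t\}+\min\{1,Y_{t-1}\}+2\theta.$$
From $Y\le\sqrt{\psi(Y)}+\psi(Y)$ and Jensen's inequality, we get $\min\{1,\mathbb E_tY_t\}^2\le4\,\mathbb E_t\psi(Y_t)$. Hence
$$|B_t|^2\le12\,\mathbb E_t\psi(Y_t)+3\psi(Y_{t-1})+12\theta^2.$$
Sum over $t$, bound the first round by 1, and apply Lemma 4.2. □

THEOREM 4.4. *Fix $b\ge2$ and a connected deal with $r\ge2$. There are constants $C,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and $T\ge1/\epsilon$, there is a $T$-round game with payoffs in $[-1,1]$ in which every $\epsilon$-optimal strategy of player 1 randomizes at no fewer than*
$$(br)^{(1-C\epsilon)T}$$
*nodes, and reaches at least that many leaves.*

PROOF. Use the trading game and the random path above. In an active round, suppose the vector $u_k$ has total probability $q$. The simplex identities give $B_t\cdot u_k=q-(1-q)/n$, so $q=(1+nB_t\cdot u_k)/r$.

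With $k_t,l_t$ denoting the actions taken, define
$$R=\sum_t\Big[\ln(1+nB_t\cdot u_{k_t})+\ln(1+v_{l_t}\cdot\hat d_t)\Big].$$
A path on which all rounds are active has probability at most $(br)^{-T}e^R$.

By $\ln(1+x)\le x$ and (2),
$$\mathbb ER\le n\,\mathbb E\sum_t|B_t|^2+S.$$
Each factor of $e^{-R}$ has conditional expectation at most one, so $\mathbb Ee^{-R}\le1$. Consequently $\mathbb E\max\{R,0\}\le\mathbb ER+1$. By Lemmas 4.2 and 4.3 and the assumption $\epsilon T\ge1$, the variable
$$X=\max\{R,0\}+\sum_t|B_t|^2$$
has expectation $O(\epsilon T)$.

Choose an integer $K=O(\epsilon T)$ with $\Pr[X>K]\le1/4$. Call a leaf *typical* if all its rounds are active and $X\le K$. Typical leaves have total probability at least $1/2$, so there are at least
$$\tfrac12e^{-K}(br)^T\tag{3}$$
of them. All are reached by $\sigma$.

It remains to find randomizing nodes. On the path to a typical leaf, at most $K$ player-1 nodes have only one reached child, since $|B_t|=1$ at each of them. Suppose a player-1 node has several reached children but no hand randomizes there. Then the set of hands reaching the current node strictly shrinks at the next step. This happens at most $m_1-1$ times on a path.

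For small $\epsilon_0$ we have $K+m_1\le T$. Thus $\sigma$ randomizes in one of the last $K+m_1$ rounds of every typical path. A node in those rounds has at most $b^{2(K+m_1)}$ leaves below it. Dividing (3) by this number completes the proof. □

COROLLARY 4.5. *Fix $b\ge2$ and a connected deal.*

*(a) Over all $T$-round games, the worst-case number of sequences in a sparsest exact equilibrium is $\Theta((br)^T)$.*

*(b) In the games of Theorem 4.4, a restricted game that yields an $\epsilon$-optimal strategy of player 1, after completion by any pure default strategy, has at least $(br)^{(1-C\epsilon)T}$ sequences.*

*(c) In those games, every $\epsilon$-optimal mixture of player 1 contains at least $r^{(1-O(\epsilon))T}$ pure strategies.*

PROOF. For (a), combine Proposition 3.2 with Theorem 4.4 at $\epsilon=1/T$. When $r=1$, use instead that every strategy reaches at least $b^T$ leaves. Part (b) follows from the count of randomizing nodes. For (c), a pure strategy reaches at most $m_1b^T$ leaves. □

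The bound in (b) also applies to the $\epsilon/2$-certificates of [14]. By Proposition 3.5 of that paper, their strategies may be completed arbitrarily, and in particular purely, outside the certificate. For $b=2$, $m_1=2$ and $m_2=1$, the bound is $N^{1-O(\epsilon)}$.

## 5. RANDOM GAMES

### 5.1 Settings

Let the leaf matrices $U_h$ be independent samples from a density $\mathcal D$ on $[-1,1]^{m_1\times m_2}$. We assume the Poincaré inequality
$$\operatorname{Var}_{\mathcal D}G\le C_P\,\mathbb E_{\mathcal D}|\nabla G|^2\qquad\text{for all Lipschitz }G.$$
Independent uniform entries satisfy it, as does every density on the cube bounded above and away from zero. By the Efron–Stein inequality [3], every product of copies of $\mathcal D$ satisfies it with the same constant.

We use the following fact from Pearl [12]. Mark the nodes $t$ rounds below a given start-of-round node independently with probability $p$. Then player 1 can force a marked node with probability $f^t(p)$, the $t$-th iterate of
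$$f(p)=1-(1-p^b)^b.$$
This function has one fixed point $\xi$ in $(0,1)$, with $f(p)<p$ on $(0,\xi)$ and $f(p)>p$ on $(\xi,1)$. Also $f(p)\le b^bp^2$ and $1-f(p)\le b^b(1-p)^2$, so iterates starting off $\xi$ converge to 0 or 1 doubly exponentially fast. For player 2, the same holds with $1-f(1-p)$ and threshold $1-\xi$.

Define the *deficit* of a label $\zeta=(x,w)$ at $h$ by
$$\varphi_h(\zeta)=\min_\sigma\max_j\big(W^\sigma_h(x)-w\big)_j.$$
The label can be met exactly when $\varphi_h(\zeta)\le0$. The deficit has these properties:

- It is convex in $\zeta$, since $W$ is convex in the realization plan weighted by $x$.
- It is $\Lambda$-Lipschitz in $\zeta$ for $\Lambda=2m_1^{3/2}$, and is at most $2m_1$ on $Q$.
- It is $m_1$-Lipschitz in the payoffs in the maximum norm, and hence in the Euclidean norm.
- Over the children $g$, we have $\varphi_h=\max_g\varphi_g$ at player-2 nodes and $\varphi_h\le\min_g\varphi_g$ at player-1 nodes.

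Write $\varphi_t$ for the deficit at the root of a random $t$-round game. The last property gives, for every level $\alpha$,
$$\Pr[\varphi_{t+1}(\zeta)\le\alpha]\ge f\big(\Pr[\varphi_t(\zeta)\le\alpha]\big).\tag{4}$$
With perfect information, (4) is an equality. Here mixing can make it strict, so Pearl's recursion does not determine the outcome. We replace the missing direction by a martingale argument.

### 5.2 Results

LEMMA 5.1. *For each $\gamma>0$ there is $\kappa\in(0,\min\{\xi,1-\xi\})$ such that, for all $t$ and $\zeta$,*
$$\Pr[\varphi_t(\zeta)\le2\gamma]>\xi-\kappa\quad\Longrightarrow\quad\Pr[\varphi_t(\zeta)\le3\gamma]\ge\xi+\kappa.$$

PROOF. Call the two probabilities $p$ and $p'$. Apply the Poincaré inequality to $\varphi_t(\zeta)$ clipped to $[2\gamma,3\gamma]$. This gives
$$\gamma^2p(1-p')\le C_Pm_1^2(p'-p).$$
For small enough $\kappa$, it excludes $\xi-\kappa<p\le p'<\xi+\kappa$. □

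LEMMA 5.2. *Let $\gamma\in(0,1)$. Choose $J$ sufficiently large, then $\tau$ sufficiently large, and put $t_0=J\tau$. Define the deterministic function $\Phi(\zeta)=\mathbb E\max\{\varphi_{t_0}(\zeta),0\}$. With probability greater than $1/2$, every label $(x^\circ,w)\in Q$ that can be met in a random $t_0$-round game satisfies $\Phi(x^\circ,w)\le8m_1\gamma$.*

PROOF. Take $J\ge\operatorname{diam}(Q)^2\Lambda^2/\gamma^3$ and a finite $(\gamma/\Lambda)$-net $\mathcal N\subset Q$. For $\zeta'\in\mathcal N$, call $(t,\zeta')$ *weak* if $\Pr[\varphi_t(\zeta')\le2\gamma]\le\xi-\kappa$.

Take $\tau$ large enough that $f^\tau(\xi+\kappa)\ge1-\gamma$. If $t\le t_0-\tau$ and $(t,\zeta')$ is not weak, Lemma 5.1 and (4) give
$$\Phi(\zeta')\le3\gamma+2m_1\gamma.\tag{5}$$

Divide the game into $J$ blocks of $\tau$ rounds. Let $h$ begin a block that ends with $t$ rounds left. Say that $h$ *secures* $\zeta'$ if player 1 can force the block to end at a node $g$ with $\varphi_g(\zeta')\le2\gamma$.

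For weak $(t,\zeta')$, this has probability at most $f^\tau(\xi-\kappa)$. The probability that it happens for any such $h$ and $\zeta'$ is at most
$$|\mathcal N|\,b^{2J\tau}f^\tau(\xi-\kappa).$$
By doubly exponential convergence, this is below $1/2$ for large $\tau$. Fix a game in which it does not happen.

Take a label $\zeta=(x^\circ,w)\in Q$ that can be met, and a tight plan for it. Let player 1 move according to the plan. At the start $h$ of each block, let $\zeta'$ be a net point nearest to $\zeta_h$. There are two cases.

*Case 1: $h$ secures $\zeta'$.* Stop the play. By (5) and Lipschitz continuity, $\Phi(\zeta_h)\le(4+2m_1)\gamma$.

*Case 2: $h$ does not secure $\zeta'$.* By backward induction, player 2 can force the block to end at a node $g$ with $\varphi_g(\zeta')>2\gamma$. Let him do so. Since $\varphi_g(\zeta_g)\le0$, we have $|\zeta_g-\zeta'|>2\gamma/\Lambda$, and therefore $|\zeta_g-\zeta_h|>\gamma/\Lambda$.

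The labels form a martingale in $Q$. By orthogonality of its increments, the expected number of blocks in Case 2 is at most $\operatorname{diam}(Q)^2\Lambda^2/\gamma^2$. The play therefore fails to stop with probability at most $\gamma$. Convexity of $\Phi$ and optional stopping give
$$\Phi(\zeta)\le(4+2m_1)\gamma+2m_1\gamma\le8m_1\gamma.\qquad\square$$

THEOREM 5.3. *Fix $b$, the deal, a density $\mathcal D$ as above, and $\epsilon\in(0,1)$. There are a constant $t_0$ and an algorithm that always returns an $\epsilon$-equilibrium and reads $O(\sqrt N)$ leaves in expectation. With probability tending to one as $T\to\infty$, its strategies are pure and ignore the hands in all but the last $t_0$ rounds. The constants depend on $\epsilon$ and $\mathcal D$ as well as on $b$ and $\pi$. Moreover, the value converges in probability to a constant.*

PROOF. Choose a small $\gamma$, and choose $t_0$ so that Lemma 5.2 holds for both players. Let $\bar v$ be a median of the value of the $t_0$-round game.

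The event in Lemma 5.2 intersects the event that the value is at most $\bar v$. Hence there is a deterministic $w$ with $\sum_jw_j\le\bar v$ and $\Phi(x^\circ,w)\le8m_1\gamma$. For small enough $\gamma$, Markov's inequality gives
$$\Pr[\varphi_{t_0}(x^\circ,w)\le\epsilon/(4m_2)]>\xi.$$

Add $\epsilon/(4m_2)$ to each coordinate of $w$ and round up to a multiple of this number. The resulting vector $w^*$ lies in a fixed finite grid and has sum at most $\bar v+\epsilon/2$. The label $(x^\circ,w^*)$ can be met in a $t_0$-round game with probability $p_0>\xi$. Symmetrically, player 2 has a grid vector with sum at most $-\bar v+\epsilon/2$ that can be met with probability above his threshold.

*The algorithm.* If $T\le t_0$, solve the whole game. Otherwise run one left-to-right AND/OR search for each player and each grid vector, over the first $T-t_0$ rounds. A frontier node counts as a win if the vector can be met there. This is tested by reading its $b^{2t_0}$ leaves and solving a linear program. A successful search supplies a strategy whose cost is at most the sum of its vector.

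Interleave these finitely many searches, one test at a time. Stop when the two players have successful vectors whose sums total at most $\epsilon$. If this never happens, solve the whole game. The output is always an $\epsilon$-equilibrium.

*The cost.* Put $p_t=f^t(p_0)$, and let $A_t$ be the expected number of tests in the search for $w^*$ over $t$ rounds. In a search over $t+1$ rounds, each action of player 1 succeeds independently with probability $p_t^b$. Examining it takes at most $bA_t$ tests in expectation. Thus
$$A_{t+1}\le bA_t/p_t^b.$$
The product $\prod_tp_t^{-b}$ converges, so $A_t=O(b^t)$. For player 2, the corresponding recurrence is $A_{t+1}\le bA_t/p_t$, with the same conclusion.

The probability that either of these two searches fails is doubly exponentially small in $T$. The fallback therefore adds $O(1)$ expected reads. The total is $O(b^T)=O(\sqrt N)$.

*The value.* With probability tending to one, both searches succeed and the value lies in $[\bar v-\epsilon/2,\bar v+\epsilon/2]$. These intervals, for different $\epsilon$, must intersect pairwise. Their centers thus converge as $\epsilon\to0$, and the value converges in probability to their limit. □

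## 6. DISCUSSION AND CONCLUSION

We determined the worst-case growth of the smallest restricted game in uniform alternating games with one fixed connected deal and public moves. For any fixed error, the required fraction of the tree vanishes with depth, in line with the experiments in [2]. The rate can be very slow. With binary actions, one hidden bit can force randomization at $N^{1-O(\epsilon)}$ nodes, and no better rule for adding sequences can avoid this. For independent random payoffs, approximate solutions need only about $\sqrt N$ leaves, as with perfect information.

The trading game has only polynomially many public states in $T$. It therefore also gives compactly described games in which any population of pure strategies must be exponentially large for a small constant error. Small hidden information alone cannot explain the success of oracle methods; an explanation must also use the payoffs.

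Several questions remain. The worst-case saving in the exponent lies between orders $\epsilon^3$ and $\epsilon$, and we have not determined it. Theorem 5.3 concerns approximate equilibria and has large constants, so the exact problem on random trees is open. Finally, our hard game has the information structure of a betting round but not the payoffs of poker. It would be useful to know which properties of fold and showdown payoffs rule out its behavior.
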